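# Nearly Optimal Flows Can Be Chosen Stably in the Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based verification of Wasserstein robustness represents an image by a flow that transports a fixed reference to it. We ask whether images that are close in the Wasserstein metric can be given flows that are close in the $L_1$-norm, if these flows have to be optimal or nearly so. For $n\times n$ images and a reference of full support, the best Lipschitz constant of a choice of optimal flows is of order $n^2$. Allowing a factor $1+\varepsilon$ in the cost reduces it to $O(\varepsilon^{-3/2}\log^3 n)$. We also prove a lower bound of order $\varepsilon^{-1}\log(2+\varepsilon n)$ for $\varepsilon\ge n^{-2}$. The price of accuracy therefore multiplies the logarithmic distortion that every $L_1$-embedding of the Wasserstein metric incurs.

## 1 Introduction

The robustness of an image classifier depends on the metric in which perturbations are measured. Wong et al. [19] proposed the Wasserstein metric, which charges for moving intensity between pixels. Levine and Feizi [10] related this threat model to an $L_1$-threat model by representing images as flows between neighbouring pixels.

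Wegel et al. [18] built a verification framework on this representation. They fix a reference $R$ and replace each image $\mu$ of a data set by a flow $\delta^\mu$ from $R$ to $\mu$. They obtain $\delta^\mu$ from an optimal transport plan and note that other choices are allowed. Their classifier sees only the image that a flow produces, so their certificates are valid for every choice. The choice matters once the flows themselves are used as data, for example to train a model. The Lipschitz constant of $\mu\mapsto\delta^\mu$ is then exactly the worst-case loss in turning $L_1$-certificates into Wasserstein certificates. This raises a question: *can the flows be nearly optimal and still depend stably on the image?*

Without optimality the answer is known. The tree embeddings of Charikar [5] and Indyk and Thaper [8] yield a linear choice whose Lipschitz constant and cost factor are both $O(\log n)$. Gartland and Ostrovskii [6], improving on Naor and Schechtman [15], showed that every $L_1$-embedding has distortion $\Omega(\log n)$. Iterative methods such as Sherman's [17] reduce the cost factor to $1+\varepsilon$, but come with no comparable stability bound. For the quadratic cost, Mérigot et al. [14] proved Hölder stability of optimal maps from a fixed reference. Kumabe and Yoshida [9] introduced graph algorithms that are Lipschitz in the *weights*. Closest to our method, Gima et al. [7] apply the exponential mechanism [13] along a tree decomposition and obtain constants linear in the treewidth for discrete weighted problems.

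In this work we answer the question affirmatively. Let $L_R(n,\varepsilon)$ be the best Lipschitz constant among choices with cost factor $1+\varepsilon$. For references of full support we prove that $L_R(n,0)$ is of order $n^2$, and that
$$
c\,\frac{\log(2+\varepsilon n)}{\varepsilon}\;\le\; L_R(n,\varepsilon)\;\le\; C\,\frac{\log^3 n}{\varepsilon^{3/2}}\qquad(n^{-2}\le\varepsilon\le1).
$$
To our knowledge, no polylogarithmic upper bound was known for any constant cost factor. The construction uses Arora's portals [2] and, as in [7], random decisions along a tree. We show that these decisions preserve uniform convexity, which reduces the dependence on the width to its square root. The lower bound forces every nearly optimal choice to cancel circulations at all scales at once.

## 2 Preliminaries

Let $\mathcal X=\{0,\dots,n-1\}^2$ with $n\ge2$ carry the $L_1$ ground metric. Images are probability distributions $\mu\in P(\mathcal X)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

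### 2.1 1-Wasserstein Distance

Orient the edges between neighbouring pixels towards increasing coordinates. A **flow** $\delta\in\mathcal F$ assigns a real number to each edge, and $A\delta$ is its net inflow at the pixels. Applying $\delta$ to $R$ gives $\Delta(R,\delta)=R+A\delta$. A **demand** is a vector $b$ in the range of $A$. It is known [11, 10] that
$$
W_1(\mu,\nu)=\|\nu-\mu\|_W,\qquad \|b\|_W:=\min\{\|\delta\|_1: A\delta=b\}.
$$
A flow with $A\delta=0$ is a **circulation**. For a function $u$ on the pixels, $du=A^\top u$ is its vector of increments along the edges. Every circulation is orthogonal to $du$.

### 2.2 The Right Inverse $\Delta^{-1}$

A **right inverse** is a map $\mu\mapsto\delta^\mu$ with $\Delta(R,\delta^\mu)=\mu$. We call it **$\varepsilon$-optimal** and **$L$-stable**, respectively, if for all $\mu,\nu$
$$
\|\delta^\mu\|_1\le(1+\varepsilon)W_1(R,\mu),\qquad \|\delta^\mu-\delta^\nu\|_1\le L\,W_1(\mu,\nu).
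$$
Then $L_R(n,\varepsilon)$ is the infimum of $L$ over all $\varepsilon$-optimal right inverses. Since $W_1(\mu,\nu)\le\|\delta^\mu-\delta^\nu\|_1$, we always have $L\ge1$.

**Lemma 1** (Transfer of Certificates). *A right inverse is $L$-stable if and only if the following holds for every classifier $\tilde F$ on $\mathcal F$. Whenever $\tilde F$ is constant on the open $L_1$-ball of radius $r$ around $\delta^\mu$, the classifier $\nu\mapsto\tilde F(\delta^\nu)$ is constant on the open $W_1$-ball of radius $r/L$ around $\mu$.*

*Proof.* Stability implies the property directly. Conversely, given $\nu\neq\mu$, take $r=\|\delta^\mu-\delta^\nu\|_1$ and let $\tilde F$ be the indicator of the $L_1$-ball. Then $W_1(\mu,\nu)\ge r/L$. ∎

It is convenient to remove the reference. A **routing** is a map $g$ on demands with $Ag(b)=b$. It is $\varepsilon$-optimal if $\|g(b)\|_1\le(1+\varepsilon)\|b\|_W$, and $L$-stable if $\|g(b)-g(b')\|_1\le L\|b-b'\|_W$. These definitions apply to any graph with positive edge lengths, where we rescale the flow coordinates so that the cost is $\|\cdot\|_1$.

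A routing gives the right inverse $\delta^\mu=g(\mu-R)$ with the same constants. Conversely, if $R$ has full support, then $g(b)=\delta^{R+tb}/t$ with small $t>0$ is a routing on any prescribed bounded set of demands. Our lower bounds use only bounded sets.

**Theorem 2** (Optimal Flows). *For every reference, $L_R(n,0)\le n^2$.*

*Proof.* Let $g(b)$ be the optimal flow of least Euclidean norm. Take $b'=b+tA\mathbf 1_e$ for an edge $e$, and orient the support of $f=g(b')-g(b)$ along $f$.

Suppose this orientation has a directed cycle, and let $\kappa$ be a small circulation along it. In each coordinate, $g(b)+\kappa$ and $g(b')-\kappa$ lie between $g(b)$ and $g(b')$ and have the same sum. By convexity both are optimal, and the sum of their squared Euclidean norms is strictly smaller. This is a contradiction.

Hence $f$ is a sum of simple paths of total weight $|t|$, so $\|f\|_1\le n^2|t|$. For general $b'$, add an optimal flow for $b'-b$ one edge at a time. ∎

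## 3 Construction

We divide the graph into pieces and decide at random how a demand is shared among them, favouring cheap decisions. We first analyse one decision, then a tree of decisions, and finally the pixel grid.

### 3.1 The Soft Minimum

Fix $m\ge1$ and $0<\eta\le1$. Choose $q\ge1$ with
$$
(12q)^m\le e^{\eta q/2},\qquad q\le C(m/\eta)\log(2m/\eta). \tag{1}
$$
The first condition forces $q\ge4m/\eta$.

Let $\Phi$ be a norm on a finite-dimensional space. Consider a linear map from this space onto a space $B$, with fibres $Y(b)$ of dimension $k$, where $1\le k\le m$. Normalise Lebesgue measure so that a $\Phi$-ball of radius one within a fibre has volume one. Put $U(0)=0$, and for $b\ne0$ define
$$
\Phi_*(b)=\min_{Y(b)}\Phi,\qquad U(b)=\Big(\int_{Y(b)}\Phi^{-q}\Big)^{-1/(q-k)},\qquad \rho_b=U(b)^{q-k}\,\Phi^{-q}.
$$
Thus $\rho_b$ is a probability density on $Y(b)$, and $U(tb)=|t|U(b)$.

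**Lemma 3** (Size and Translation). *For $b\neq0$,*
$$
e^{-\eta}\Phi_*(b)\le U(b)\le e^{\eta}\Phi_*(b),\qquad \Big(\int\Phi^2\rho_b\Big)^{1/2}\le e^\eta\Phi_*(b).
$$
*If $z\in Y(b'-b)$ and $t=\Phi(z)/\Phi_*(b)\le1/q$, then $|\rho_{b'}(y+z)-\rho_b(y)|\le Cqt\,\rho_b(y)$ on $Y(b)$. Moreover, $U$ is continuous.*

*Proof.* By homogeneity assume $\Phi_*(b)=1$, attained at $y_*$, and write $I_s=\int_{Y(b)}\Phi^{-s}$. The ball of radius $1/q$ around $y_*$ gives $I_q\ge q^{-k}/e$. For $r\ge1$, the set $\{\Phi\le r\}$ lies within distance $2r$ of $y_*$. Hence
$$
I_s\le\int_1^\infty s\,r^{-s-1}(2r)^k\,dr\le2^{k+1}\qquad(s\ge2k).
$$
So $I_q$, $1/I_q$ and $\int\Phi^{q/2}\rho_b=I_{q/2}/I_q$ are all at most $(12q)^m\le e^{\eta q/2}$. The displayed claims follow because $q-k\ge q/2\ge2$. The remaining claims follow from $\Phi(y+z)/\Phi(y)\in[1-t,1+t]$, together with $U\le e^\eta\Phi_*$ near $0$. ∎

Write $M_p(x,x')=\big((x^p+x'^p)/2\big)^{1/p}$. The next lemma follows the transport proof of the Borell–Brascamp–Lieb inequality and retains a remainder term.

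**Lemma 4** (Uniform Convexity). *Let $1\le p\le p'\le2$ satisfy $1-1/p'=e^\eta(1-1/p)$. Let $\alpha\ge0$, and let $G$ be a Lipschitz map into a finite-dimensional normed space such that for all $y,y'$*
$$
\Phi\big(\tfrac{y+y'}2\big)^2+\alpha|G(y)-G(y')|^2\le M_p(\Phi(y),\Phi(y'))^2. \tag{2}
$$
*Let $b$, $b'$ and $\bar b=(b+b')/2$ be nonzero. Let $S\subset Y(b)$ and $S'\subset Y(b')$ both have probability $\tau>0$, and let $G_S,G_{S'}$ be the conditional means of $G$ on them. Then*
$$
\tau^{2/(q-k)}U(\bar b)^2+\tau e^{-4\eta}\alpha|G_S-G_{S'}|^2\le M_{p'}(U(b),U(b'))^2 .
$$

*Proof.* Let $\rho,\rho'$ be the conditional densities. By McCann's theorem on displacement interpolation [12], they have a coupling $(y,y')$ whose midpoint $\bar y$ has a density $\bar\rho$ satisfying, almost surely,
$$
\bar\rho(\bar y)^{-1/k}\ge M_1\big(\rho(y)^{-1/k},\rho'(y')^{-1/k}\big).
$$
Put $X=M_p(\Phi(y),\Phi(y'))$ and $\bar U=M_{p'}(U(b),U(b'))$. We have $\Phi(y)=(\tau\rho(y))^{-1/q}U(b)^{1-k/q}$, and likewise for $y'$. Since $1-k/q\ge e^{-\eta}$, we also have $1/p\ge k/q+(1-k/q)/p'$. Hölder's inequality therefore gives
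$$
X\le(\tau\bar\rho(\bar y))^{-1/q}\,\bar U^{1-k/q}.
$$
Set $\gamma=\alpha\,\mathbb E\big[|G(y)-G(y')|^2/X^2\big]$, which is less than one by (2). Using (2) and Jensen's inequality,
$$
U(\bar b)^{k-q}\ge\mathbb E\,\frac{\Phi(\bar y)^{-q}}{\bar\rho(\bar y)}\ge\tau\bar U^{k-q}\,\mathbb E\Big(\frac{X}{\Phi(\bar y)}\Big)^{q}\ge\tau\bar U^{k-q}(1-\gamma)^{-q/2}.
$$
Hence $\tau^{2/(q-k)}U(\bar b)^2\le(1-\gamma)\bar U^2$.

By Cauchy–Schwarz, $\gamma\ge\alpha|G_S-G_{S'}|^2/\mathbb EX^2$. Finally, $X^2=M_{p/2}(\Phi(y)^2,\Phi(y')^2)$ and $M_{p/2}$ is concave, so lemma 3 gives $\mathbb EX^2\le e^{4\eta}\bar U^2/\tau$. ∎

The case $p=\tau=1$, $\alpha=0$ shows, with continuity, that $U$ is convex. Thus $U$ is a norm.

### 3.2 Decomposable Graphs

For a set $Q$ of edges, let $B_Q$ be the space of demands that can be routed within $Q$, and let $V_Q(b)$ be the least cost of doing so. An **$(m,H)$-decomposition**, with $m,H\ge1$, is a rooted tree of edge sets of depth at most $H$ such that:

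1. The root contains all edges, and the leaves are single edges.
2. The children $Q_1,\dots,Q_r$ of a node $Q$ partition $Q$.
3. The sum map $B_{Q_1}\oplus\dots\oplus B_{Q_r}\to B_Q$ has a kernel of dimension at most $m$.

**Theorem 5** (Routing along a Decomposition). *Let $0<\varepsilon\le1$. A graph with $N$ edges and an $(m,H)$-decomposition has an $\varepsilon$-optimal routing that is $L$-stable with*
$$
L\le C\,\frac{\sqrt m}{\varepsilon}\,\big(H+\log(2N/\varepsilon)\big)^{5/2}.
$$

*Proof.* We may assume $m\le N$. By inserting nodes with one child, we may also assume that all leaves have depth $H$. Set
$$
\eta=\frac{\varepsilon}{10H},\qquad\beta=\frac{\varepsilon}{10\log(2N)},\qquad1-\frac1{p_h}=e^{h\eta}\beta,\qquad\alpha_h=\frac{e^{-4h\eta}\beta}{4},
$$
and take $q$ from (1). Then $1<p_0\le\dots\le p_H\le2$. Write $|\cdot|$ for the $L_{p_H}$-norm of flows, so that $|\delta|\le\|\delta\|_1\le e^{\varepsilon/5}|\delta|$.

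For each node $Q$ of height $h$ we construct a norm $U_Q$ on $B_Q$ and a routing $g_Q$ within $Q$ such that

- (i) $U_Q\le e^{h\eta}V_Q$ and $|g_Q|\le e^{2h\eta}U_Q$,
- (ii) $\|g_Q(b)-g_Q(b')\|_1\le L_hV_Q(b-b')$, where $L_h=1+Ch\sqrt{q/\beta}$,
- (iii) $U_Q\big(\tfrac{b+b'}2\big)^2+\alpha_h|g_Q(b)-g_Q(b')|^2\le M_{p_h}(U_Q(b),U_Q(b'))^2$.

At a leaf the routing is unique, and we take $U_Q=V_Q$. Here (iii) follows from $p_0-1\ge\beta$ and the two-point inequality [3]
$$
\big(\tfrac{x+x'}2\big)^2+(p-1)\big(\tfrac{x-x'}2\big)^2\le M_p(|x|,|x'|)^2\qquad(1\le p\le2).
$$

Now let $h\ge1$ and $p=p_{h-1}$. For $y=(b_1,\dots,b_r)$ with $b_i\in B_{Q_i}$, put
$$
\Phi(y)=\Big(\sum_iU_{Q_i}(b_i)^p\Big)^{1/p},\qquad G(y)=\sum_ig_{Q_i}(b_i).
$$
The summands of $G$ have disjoint supports and $p\le p_H$. Therefore
$$
|G|\le e^{2(h-1)\eta}\Phi,\qquad \Phi(y)\le e^{(h-1)\eta}\sum_iV_{Q_i}(b_i). \tag{3}
$$
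Take the $L_{p/2}$-quasinorm over $i$ of the children's inequalities (iii). The reverse Minkowski inequality gives (2) with $\alpha=\alpha_{h-1}$.

The fibre $Y(b)$ of the sum map consists of all ways of sharing $b$ among the children. The minimum of $\sum_iV_{Q_i}(b_i)$ on it is $V_Q(b)$. If the fibres are points, we take $U_Q=\Phi$ and $g_Q=G$, and (i)–(iii) are inherited. Otherwise we use section 3.1 and define
$$
U_Q=U,\qquad g_Q(b)=\int_{Y(b)}G\,\rho_b,\qquad g_Q(0)=0.
$$
Property (i) follows from (3) and lemma 3.

For (ii) we first deduce concentration from uniform convexity, in the manner of [1]. Fix $b\ne0$ and a vector $\omega$ with $\|\omega\|_\infty\le1$. Let $u=\langle\omega,G\rangle$ and let $u_0$ be its median under $\rho_b$. Split $Y(b)$ into sets $S,S'$ of probability $1/2$ with $u\ge u_0$ on $S$ and $u\le u_0$ on $S'$. Lemma 4 with $b'=b$ gives
$$
\tfrac12\alpha_h|G_S-G_{S'}|^2\le\big(1-2^{-2/(q-k)}\big)U(b)^2\le3U(b)^2/q.
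$$
Consequently,
$$
\int|u-u_0|\,\rho_b=\tfrac12\langle\omega,G_S-G_{S'}\rangle\le\frac{C\,\Phi_*(b)}{\sqrt{q\beta}}. \tag{4}
$$

Let $s=V_Q(b'-b)\le\Phi_*(b)/(2q)$. Choose $z\in Y(b'-b)$ with $\sum_iV_{Q_i}(z_i)=s$, so that $\Phi(z)\le2s$. Then
$$
\langle\omega,g_Q(b')-g_Q(b)\rangle=\int\big(u(y+z)-u(y)\big)\rho_{b'}(y+z)\,dy+\int\big(u(y)-u_0\big)\big(\rho_{b'}(y+z)-\rho_b(y)\big)\,dy .
$$
The first integral is at most $L_{h-1}s$ by induction. The second is at most $Cs\sqrt{q/\beta}$ by lemma 3 and (4). So the pointwise Lipschitz constant of $g_Q$ is at most $L_h$ at every $b\ne0$, and by (i) it is at most $2\le L_h$ at $0$. Applying this along segments proves (ii).

Property (iii) is lemma 4 with $\tau=1$, extended to all $b,b'$ by continuity. This completes the induction.

At the root, (i) bounds the cost factor by $e^{\varepsilon/5+3H\eta}=e^{\varepsilon/2}\le1+\varepsilon$. Inserting $q$ and $\beta$ into $L_H$ gives the stated bound. ∎

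### 3.3 The Pixel Grid

**Theorem 6** (Stable Nearly Optimal Flows). *For every reference and $0<\varepsilon\le1$,*
$$
L_R(n,\varepsilon)\le C\varepsilon^{-3/2}\log^3n .
$$

*Proof.* By theorem 2 we may assume $\varepsilon\ge n^{-2}$. Let $K=\lceil\log_2n\rceil$, and divide the larger grid $\{0,\dots,2^{K+1}-1\}^2$ into dyadic cells. A cell of level $j$ has $2^j\times2^j$ pixels, and its corner is its pixel with the smallest coordinates. The level of an edge is the least level of a cell containing both its ends.

Let $a$ be the least integer with $2^a\ge10(K+1)/\varepsilon$. The subgraph $\mathcal G$ keeps an edge of level $j$ if $j\le a$, or if the index of the row or column containing it is divisible by $2^{j-a}$.

We split the edges of $\mathcal G$ in a cell of level $j$ into those of the four subcells and the single edges of level $j$. There are at most $2^{a+1}$ single edges. Since the subcells share no pixels, an element of the kernel of the sum map is determined by its components on these edges. So $\mathcal G$ has a $(2^{a+1},K+1)$-decomposition. Theorem 5 gives an $\varepsilon$-optimal routing $g_{\mathcal G}$ that is $L$-stable with $L\le C\varepsilon^{-3/2}\log^3n$.

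Next we bound the detours in $\mathcal G$. A line whose index is divisible by $2^i$ is unbroken in all cells of level at most $i+a$. Moving from corner to corner, a pixel thus reaches the corner of its cell of level $i$ in at most $2^{i+1}$ steps. The ends of a deleted edge of level $j$ lie in adjacent cells of level $i=j-a$, whose corners are joined by an unbroken segment of length $2^i$. The detour therefore has length at most $5\cdot2^{j-a}$.

Shift $\mathcal X$ by a uniformly random $s\in\{0,\dots,2^K-1\}^2$. An edge of $\mathcal X$ receives level $j$ with probability at most $2^{1-j}$. The expected distance of its ends in $\mathcal G$ is thus at most $1+10(K+1)2^{-a}\le1+\varepsilon$. Rerouting an optimal flow edge by edge shows that the shifted demand $b^s$ satisfies
$$
\mathbb E\,V_{\mathcal G}(b^s)\le(1+\varepsilon)\|b\|_W. \tag{5}
$$
The **stable routing** $g$ is obtained as follows:

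1. Route $b^s$ with $g_{\mathcal G}$.
2. Shift back and push the flow to $\mathcal X$ by clamping both coordinates to $\{0,\dots,n-1\}$. This linear operation does not increase the $L_1$-norm, and the result routes $b$.
3. Average over $s$.

By (5), applied to $b$ and to $b-b'$, the routing $g$ has cost factor $(1+\varepsilon)^2$ and is $2L$-stable. It remains to replace $\varepsilon$ by $\varepsilon/3$. ∎

Appendix A extends this to other planar ground metrics.

## 4 Lower Bounds

In this section $R$ has full support, and $g$ is an $\varepsilon$-optimal, $L$-stable routing with $0\le\varepsilon\le1$. Some assumption on $R$ is needed: for a point reference, fixed shortest paths give an optimal right inverse that is $4n$-stable.

### 4.1 Forcing a Circulation

Let $\phi:\mathcal X\to\{-\frac12,0,\frac12\}$. An edge is **tight** if $|d\phi|=1$ on it. It is a **switch** if both its ends have the same nonzero value. Write $\|\cdot\|_\circ$ for the $L_1$-norm over the edges that are not tight.

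Let $\delta_0$ equal $d\phi$ on tight edges and $0$ elsewhere. For a flow $z$ supported on the switches, define
$$
\Gamma(z)=\delta_0+z-g\big(A(\delta_0+z)\big).
$$
This is the circulation that $g$ removes from $\delta_0+z$. The map $\Gamma$ is $(L+1)$-Lipschitz for the $L_1$-norm.

**Lemma 7** (Forced Response). *Suppose that the tight edges form a forest with $t$ edges in total and at most $s$ in each tree. Let $\kappa$ be a circulation supported on tight edges and switches, with $\|\kappa\|_\infty\le1$. Then*
$$
\|\Gamma(z)-\kappa\|_1\le(2s+1)\big(2\varepsilon t+5\|z-\kappa\|_\circ\big).
$$

*Proof.* Put $b=A(\delta_0+z)$ and $r=\|z-\kappa\|_\circ$. Every flow $f$ with $Af=b$ has $\langle d\phi,f\rangle=\langle\phi,b\rangle=t$. Since $|d\phi|\le\frac12$ off the tight edges, $\|f\|_1\ge t+\frac12\|f\|_\circ$.

The flow $f^*=\delta_0+z-\kappa$ routes $b$, never opposes $d\phi$ on a tight edge, and otherwise lives on switches. Its cost is therefore $t+r$. Comparing $g(b)$ with $f^*$ gives $\|g(b)\|_\circ\le2\varepsilon t+4r$. So the circulation $\sigma=\Gamma(z)-\kappa=f^*-g(b)$ has $\|\sigma\|_\circ\le2\varepsilon t+5r$.

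Removing a tight edge $e$ splits its tree in two, and the net flow of $\sigma$ out of either part is zero. Hence $|\sigma_e|$ is at most the sum of $|\sigma|$ over the non-tight edges touching that tree. Each edge touches at most two trees, so $\|\sigma\|_1\le(2s+1)\|\sigma\|_\circ$. ∎

### 4.2 One Cycle

**Theorem 8** (Single-Scale Bound). *We have $L_R(n,\varepsilon)\ge c\min\{n^2,1/\varepsilon\}$. In particular, $L_R(n,0)\ge cn^2$.*

*Proof.* Let $k=\lfloor\min\{n/4,(96\varepsilon)^{-1/2}\}\rfloor$. As $L\ge1$, we may assume $k\ge1$. Dilate a Hamiltonian cycle of the $2k\times2k$ grid by two. This gives an induced cycle in $\mathcal X$ of length $\ell=8k^2$.

Let $\phi$ vanish off the cycle and alternate between $\pm\frac12$ along it. Then reverse its sign on one proper arc. The cycle now consists of two tight paths and two switches.

Let $\kappa$ be the unit circulation on the cycle and $z$ its restriction to the switches. Lemma 7 gives $\|\Gamma(\pm z)\mp\kappa\|_1\le6\varepsilon\ell^2\le\ell/2$. Hence $4(L+1)\ge\|\Gamma(z)-\Gamma(-z)\|_1\ge\ell$, and so $L\ge k^2$. ∎

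### 4.3 Many Scales

Let $D\ge3$ be odd, and let $k$ be a power of two with $kD<n$. Place the coarse grid $\{0,\dots,k\}^2$ in $\mathcal X$ by dilating it by $D$. Each of its at most $4k^2$ edges becomes a straight **wire** of $D$ edges.

Put $\phi=(-1)^i/2$ on the $i$-th pixel of each wire for $0\le i<D$, put $\phi=\frac12$ on all coarse vertices, and let $\phi$ vanish elsewhere. Each wire then has $D-1$ tight edges followed by one switch. Each tree has at most $2(D-1)$ edges.

For a coarse flow $Z$, let $\hat Z$ carry $Z_e$ along the whole wire $e$. We write $\Gamma(Z)$ for the response to placing $Z_e$ on the switch of $e$ only. Lemma 7 and the triangle inequality give, for every coarse circulation $Z'$ with $\|Z'\|_\infty\le1$,
$$
\|\Gamma(Z)-\hat Z\|_1\le CD\big(\varepsilon Dk^2+\|Z-Z'\|_1\big). \tag{6}
$$

We apply this to a random sum of vortices. Fix a nonzero smooth function $\psi$ supported in $[\frac14,\frac34]^2$ with $|\nabla\psi|\le1$. Let $\ell_0\ge8$ be a sufficiently large absolute power of two, and assume $k\ge\ell_0$. From now on $Q$ ranges over the dyadic squares in $[0,k]^2$ of side $\ell_Q\ge\ell_0$. There are $J=1+\log_2(k/\ell_0)$ side lengths.

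With $x_Q$ the corner of $Q$, put $\psi_Q(x)=\ell_Q\,\psi((x-x_Q)/\ell_Q)$. We define two families:

- The coarse circulation $\zeta_Q$ assigns to an edge the value of $\psi_Q$ at the centre of the unit square on its left, minus the value on its right.
- The test vector $\omega_Q\in\mathcal F$ equals $\partial_2\psi_Q(x/D)$ on the horizontal edge with midpoint $x$, and vanishes on vertical edges.

Both are bounded by one and, in coarse units, are supported in the interior of $Q$. On parallel edges whose midpoints are $r$ coarse units apart, their values differ by at most $Cr/\ell_Q$. A Riemann sum gives
$$
\langle\hat\zeta_Q,\omega_Q\rangle=D\ell_Q^2\Big(\int(\partial_2\psi)^2+O(1/\ell_Q)\Big)\ge cD\ell_Q^2. \tag{7}
$$

A sum of nested test vectors can be as large as $J$. Against a circulation, however, it acts like a bounded vector. This is the source of the logarithm.

**Lemma 9** (Nested Squares). *Let $o$ be a pixel, and let $t_Q\in[-1,1]$ vanish unless $o/D$ lies in the interior of $Q$. Then every circulation $\kappa\in\mathcal F$ satisfies $\big|\langle\kappa,\sum_Qt_Q\omega_Q\rangle\big|\le C\|\kappa\|_1$.*

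*Proof.* For each such $Q$ put $\lambda=D\ell_Q$ and
$$
u_Q(x)=\partial_2\psi_Q(o/D)\,(x_1-o_1)\,\big(1-\|x-o\|_\infty/\lambda\big)_+ .
$$
Consider an edge that starts at $L_\infty$-distance $r$ from $o$. On it, $|\omega_Q-du_Q|\le C(r+1)/\lambda$, and both terms vanish if $r>\lambda+1$. There is at most one square of each size, so a geometric series gives $\|\sum_Qt_Q(\omega_Q-du_Q)\|_\infty\le C$. The claim follows since $\langle\kappa,du_Q\rangle=0$. ∎

Let the variables $\xi_Q$ be independent and uniform on $[-1,1]$.

**Lemma 10** (Truncation). *Let $(v_Q)$ be either of the families $(\zeta_Q)$ and $(\omega_Q)$, and let $T\ge1$. There are $\chi_Q\in\{0,1\}$, each depending only on the $\xi_{Q'}$ with $Q'\supsetneq Q$, such that*
$$
\Big\|\sum_Q\chi_Q\xi_Qv_Q\Big\|_\infty\le(T+1)\sqrt J,\qquad\mathbb P(\chi_Q=0)\le C/T^2.
$$

*Proof.* Proceed from large squares to small ones. Let $X_Q$ be the maximum of $|\sum_{Q'\supsetneq Q}\chi_{Q'}\xi_{Q'}v_{Q'}|$ over the edges in $Q$, and set $\chi_Q=1$ exactly if $X_Q\le T\sqrt J$. The first bound follows by considering, at a given edge, the smallest square that contributes there.

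The sum defining $X_Q$ varies by at most $\sum_{Q'\supsetneq Q}C\ell_Q/\ell_{Q'}\le C$ over parallel edges in $Q$. At a fixed edge its terms are orthogonal random variables, so its second moment is at most $J$. Using one horizontal and one vertical edge, we get $\mathbb EX_Q^2\le CJ$. Chebyshev's inequality gives the second bound. ∎

**Theorem 11** (Multi-Scale Bound). *For $n^{-2}\le\varepsilon\le1$,*
$$
L_R(n,\varepsilon)\ge c\,\varepsilon^{-1}\log(2+\varepsilon n).
$$

*Proof.* Let $\theta\le\frac12$ be a small absolute constant, fixed below. If $\varepsilon n<\ell_0$, theorem 8 suffices. If $\varepsilon>\theta^2/3$, we use that every embedding of $(P(\mathcal X),W_1)$ into $L_1$ has distortion at least $c\log n$ [6, Theorem 1.1 and (1.3)]. An $L$-stable right inverse is an embedding with distortion at most $L$.

In the remaining case, let $D$ be the largest odd integer with $\varepsilon D\le\theta^2$, and let $k$ be the largest power of two with $kD<n$. Then $D\ge3$, $D\ge\theta^2/(3\varepsilon)$ and $k\ge\varepsilon n\ge\ell_0$. It suffices to prove $L+1\ge cDJ$.

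Put $a=\theta/\sqrt J$ and $Z=a\sum_Q\xi_Q\zeta_Q$. Lemma 10 with $T=1/\theta-1$ yields a circulation $Z'=a\sum_Q\chi'_Q\xi_Q\zeta_Q$ with $\|Z'\|_\infty\le1$. By orthogonality, $\mathbb E(Z_e-Z'_e)^2\le Ca^2J\theta^2=C\theta^4$ on each wire. So (6) gives
$$
\mathbb E\|\Gamma(Z)-\hat Z\|_1\le C\theta^2Dk^2. \tag{8}
$$
By mollifying at a small enough scale, we may assume that $\Gamma$ is smooth. This preserves (8), the Lipschitz constant, and the fact that the values of $\Gamma$ are circulations.

Apply lemma 10 again, now to $(\omega_Q)$ with a large absolute constant $T$. We obtain $\Omega=\sum_Q\chi_Q\xi_Q\omega_Q$ with $\|\Omega\|_\infty\le C\sqrt J$ and $\mathbb P(\chi_Q=1)\ge\frac12$. We estimate $I=\mathbb E\langle\Gamma(Z),\Omega\rangle$ in two ways.

First, $\chi_Q$ does not depend on $\xi_Q$, so $\mathbb E[\chi_Q\xi_Q\xi_{Q'}]=0$ for $Q'\ne Q$. With (7) this gives
$$
\mathbb E\langle\hat Z,\Omega\rangle=\frac a3\sum_Q\mathbb P(\chi_Q=1)\langle\hat\zeta_Q,\omega_Q\rangle\ge c\,\theta\sqrt J\,Dk^2 .
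$$
By (8), replacing $\hat Z$ by $\Gamma(Z)$ changes this by at most $C\theta^2\sqrt JDk^2$. Neither constant depends on $\theta$. We fix $\theta$ small enough to obtain $I\ge c\,aJDk^2$.

Second, a uniform variable $\xi$ on $[-1,1]$ satisfies $\mathbb E[\xi F(\xi)]=\mathbb E\big[\frac{1-\xi^2}{2}F'(\xi)\big]$. Applying this to each $\xi_Q$ gives
$$
I=a\sum_e\mathbb E\Big\langle\partial_e\Gamma(Z),\ \sum_Q\chi_Q\frac{1-\xi_Q^2}2\,\zeta_Q(e)\,\omega_Q\Big\rangle,
$$
where $e$ ranges over the wires. Each $\partial_e\Gamma(Z)$ is a circulation of $L_1$-norm at most $L+1$. Lemma 9, with $o$ a pixel of $e$, yields $I\le Ca(L+1)k^2$. The two estimates together give $L+1\ge cDJ$. ∎

### 4.4 Overview

Table 1 collects the bounds. By lemma 1, they also describe the worst-case loss when certificates for arbitrary classifiers on flows are transferred to images.

| Cost factor | Lower bound | Upper bound |
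|---|---|---|
| $1$ | $n^2$ (theorem 8) | $n^2$ (theorem 2) |
| $1+\varepsilon$, with $n^{-2}\le\varepsilon\le1$ | $\varepsilon^{-1}\log(2+\varepsilon n)$ (theorem 11) | $\varepsilon^{-3/2}\log^3n$ (theorem 6) |
| $C\log n$ | $\log n$ [6] | $\log n$ [5, 8] |

*Table 1: The best stability constant for references of full support, up to absolute factors.*

## 5 Conclusion

For a reference of full support, every choice of optimal flows amplifies some Wasserstein perturbation by a factor proportional to the number of pixels. Any fixed slack in the cost reduces this factor to a power of the logarithm (theorem 6). Both the logarithm and a polynomial dependence on $1/\varepsilon$ are unavoidable (theorem 11).

Our bounds for $\varepsilon>0$ do not match: the exponent of $1/\varepsilon$ lies between $1$ and $3/2$, and that of $\log n$ between $1$ and $3$. The results are asymptotic, and we have not analysed the running time of the construction. It also remains open whether polylogarithmic stability is possible on arbitrary graphs.

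## Appendix A: Planar Ground Metrics

**Theorem 12** (Planar Graphs). *Let $0<\varepsilon\le1$. A connected planar graph with $v\ge2$ vertices and edge lengths between $1$ and $v^{O(1)}$ has an $\varepsilon$-optimal routing that is $O(\varepsilon^{-3/2}\log^4(v/\varepsilon))$-stable.*

*Proof.* Chang et al. [4, Theorem 1.2 and Section 4] construct a random host graph on the same vertices with treewidth $t=O(\varepsilon^{-1}\log^3v)$. It shortens no distance and stretches each distance by at most $1+\varepsilon$ in expectation. Thus (5) holds for it.

A graph of treewidth at most $t$ has branchwidth at most $t+1$ [16]. If it has at least two edges, they can therefore be split into two parts that share at most $t+1$ vertices and each contain at most two thirds of the edges. The kernel of the sum map consists of pairs $(b,-b)$ supported on the shared vertices. Repeated splitting gives a $(t+1,O(\log v))$-decomposition of the host graph.

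Apply theorem 5 to the host graph, replace each host edge by a shortest path in the original graph, and average. The replacement is linear and does not increase the cost, so the proof concludes as in theorem 6. ∎
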